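# A Convergence Law for Pattern Languages and Word Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment between pattern languages is undecidable. We show that its degree can nevertheless be computed. Fix a finite alphabet with at least two letters, and replace the variables of a pattern τ by independent uniformly random words of length n. The probability that the result belongs to the language of a pattern π converges to a computable real number.

This follows from a theorem on relations defined by existential formulas over word equations and regular constraints. Up to any given error, every such relation is effectively approximated from inside by finite unions of products of regular languages. Hence Boolean combinations of these formulas obey a convergence law, along residue classes of n if regular constraints are present. The law fails for ∃∀ formulas.

It is decidable whether the limit for τ and π is 0. It is undecidable whether it is 1, even if τ has one variable and we are promised that the limit is 1 only when containment holds. The latter question becomes decidable if the alphabet has, for each variable of τ, two letters unused by both patterns, and at least two further letters.

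## 1. Introduction

Patterns are words made of constants and variables. The language L(π) of a pattern π consists of the words obtained by putting non-null constant words in place of the variables. Angluin [2] introduced these languages for inductive inference and asked whether L(τ) ⊆ L(π) is decidable. The syntactic condition τ ≤ π, that τ is an instance of π, is sufficient but not necessary.

Mukouchi [14] studied the gap between the two conditions. He closed it when the alphabet has enough unused letters. For other alphabets he approximated L(τ) by its words of bounded length, and also by expansions, for example by splitting on the first letter of a variable. He proved that the first approximation converges, but had no general test for when it has done so.

No such test exists. Jiang, Salomaa, Salomaa and Yu [7] proved that containment is undecidable. Freydenberger and Reidenbach [6] proved this for fixed alphabets, and Bremer and Freydenberger [3] for boundedly many variables. In these reductions the counterexamples are codes of computations, which a random substitution almost never produces. So they do not tell us how much of L(τ) lies in L(π), or how much of that part can be found syntactically.

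In this paper we answer both questions for long random substitutions. The closest earlier result known to us is due to Cooper and Rorabaugh [4, 16]. For a constant-free pattern π, they show that the fraction of words of length n in L(π) converges, and that the limit is positive exactly when some variable occurs only once. We treat arbitrary existential formulas over word equations and regular constraints. Such a formula may need infinitely many patterns to describe its solutions, and its witnesses may be much longer than the given words.

There are related results in other settings. Lynch [11] proved convergence laws for logics which quantify over positions and define only regular languages. Kharlampovich and Myasnikov [9] proved that definable subsets of a free group are negligible or co-negligible. Sin'ya [18] studied approximation in density by regular languages.

In Section 2, we give the definitions and the known results that we use.

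In Section 3, we show that a portion of length j of a solution has only polynomially many possible shapes, however long the whole solution is. As a first consequence, every existentially definable relation has polynomial or exponential growth, with a computable algebraic growth rate.

In Section 4, we prove the approximation theorem and the convergence law, which are our main results.

In Section 5, we return to containment. We show that splitting on prefixes and suffixes finds asymptotically all the random instances of τ that lie in L(π). We also give an almost-sure counterpart of Mukouchi's theorem on unused letters.

In Section 6, we prove that almost-sure containment is undecidable, already when τ has one variable.

## 2. Preliminaries

Let Σ be a finite alphabet with q = ♯Σ ≥ 2, and let a, b be two of its letters. Let X be a countable set of variables. A pattern is a non-null word over Σ ∪ X, and a word over Σ is *ground*. We write alph(π) for the set of constants in π.

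We write τ ≤ π iff τ = πθ for a non-erasing substitution θ. The set of ground instances of π is L(π). If erasing is allowed, we write $L_E(\pi)$. For S ⊆ (Σ\*)ᵏ, put

$$P_n(S)=q^{-kn}\,\sharp\bigl(S\cap(\Sigma^n)^k\bigr).$$

**Definition 2.1.** Let τ have the variables x₁, …, xₖ, where k ≥ 1.

(1) dₙ(τ, π) is the fraction of tuples (w₁, …, wₖ) ∈ (Σⁿ)ᵏ such that τ{x₁ := w₁, …, xₖ := wₖ} ∈ L(π).

(2) eⱼ(τ, π) is the fraction of choices of u₁, v₁, …, uₖ, vₖ ∈ Σʲ such that τ{x₁ := u₁x₁v₁, …, xₖ := uₖxₖvₖ} ≤ π.

**Definition 2.2.** Let h: Σ\* → M be a homomorphism onto a finite monoid which maps only the null word to 1. We call h(w) the *type* of w.

A *system* is a finite set of equations between words over Σ and unknowns Y₁, Y₂, …, together with a prescribed type for each unknown. A *ground solution* σ assigns ground words of these types to the unknowns and makes the equations true. The system *defines* the set of all tuples (σ(Y₁), …, σ(Yₖ)). A relation is *expressible* iff it is a finite union of sets defined by systems.

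Every existential formula built from word equations and membership in regular languages defines an expressible relation. Indeed, an inequation says that one side is a proper prefix of the other, or that the two sides have different letters after a common prefix. This is a finite disjunction of systems of equations. We then choose one h recognizing all the regular languages involved, and split into cases according to the types. If there are no regular constraints, we take M = {1, 0}, where 0 is the type of every non-null word.

The *size* N of a system is the total length of its equations. By adding equations Y = Y, we assume that every unknown occurs. In particular k ≤ N.

**Definition 2.3.** Give each variable y ∈ X a type h(y) ∈ M − {1}, with infinitely many variables of each type, and extend h to (Σ ∪ X)\*. A *solution* μ of a system assigns words over Σ ∪ X of the prescribed types to the unknowns and makes the equations true. Its *value* is (μ(Y₁), …, μ(Yₖ)).

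In Sections 3 to 5, substitutions preserve types. Hence they take solutions to solutions. For M = {1, 0}, they are just the non-erasing substitutions.

We use three known results. The first is due to Makanin [12] and Schulz [17], with the space bound from [15, 5].

**Proposition 2.1.** *Solvability of finitely many word equations with regular constraints over a given finite alphabet is decidable. It is in PSPACE when the constraints are given by finite automata.*

The second is a standard property of finite monoids. Let K be the least two-sided ideal of M.

**Proposition 2.2.** *If s ∈ K and g ∈ M, then s ∈ sgM and s ∈ Mgs.*

The third collects standard facts on finite Markov chains and non-negative matrices, applied to the automaton with state set M. A sequence converges *at a computable rate* iff, given a rational ε > 0, we can compute an index beyond which it stays within ε of its limit.

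**Proposition 2.3.** *(1) We can compute D ≥ 1 such that, for every t ∈ M, Pₙ(h⁻¹(t)) converges along each residue class of n modulo D. The limits are computable rationals and the rates are computable. For M = {1, 0}, we have D = 1.*

*(2) For every t ∈ M, we can compute an algebraic number λₜ ≥ 1 such that the number of words of type t and length at most n is* $\Omega(\lambda_t^n)$ *and at most* $n^{O(1)}\lambda_t^n$.

**Definition 2.4.** A variable is *wide* iff its type is in K. It is *single* in a list of words iff it occurs exactly once in the whole list.

Fix a word κ with h(κ) ∈ K. A word whose type is outside K avoids κ. Therefore such words form a fraction at most $2\gamma^l$ of $\Sigma^l$, where

$$\gamma=\max\bigl(q^{-1/2},\ (1-q^{-|\kappa|})^{1/|\kappa|}\bigr)<1 .$$

For M = {1, 0}, every variable is wide, and we take $\gamma=q^{-1/2}$ instead.

## 3. Skeletons of solutions and their shapes

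In this section we fix a system of size N.

A *translation* consists of two intervals of integers of equal length. It relates the i-th point of one to the i-th point of the other. The following lemma uses the transport step of Makanin [12], in the form familiar from the orbit counting algorithm of Agol, Hass and Thurston [1].

**Lemma 3.1.** *Let an equivalence relation on {1, …, n} be generated by m translations. Then its restriction to {1, …, j} is generated by at most m translations.*

**Proof:** It suffices to treat j = n − 1. Discard identity translations. Write the translations which involve n as pairs (Iᵢ − δᵢ, Iᵢ), where δᵢ > 0 and Iᵢ ends at n. If there are none, we are done. Otherwise let I₁ be longest, so that it contains every Iᵢ.

For i ≠ 1, replace the i-th pair by (Iᵢ − δᵢ, Iᵢ − δ₁). In the presence of the first pair, this generates the same relation. Now n is directly related only to n − δ₁. Removing the last points from the first pair therefore gives the restriction. ∎

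Let σ be a ground solution. Lay out disjoint intervals of positions: one spelling σ(Y) for each unknown Y, and one of length 1 for each occurrence of a constant in the equations.

For an equation U = V, each letter of the word σ(U) = σ(V) comes from one position through U and from one position through V. We say that these two positions are *matched*. Cutting at the ends of the symbols of U and V, we see that all the matchings together form at most N translations. Let ∼ be the equivalence relation they generate.

A position is *initial* iff it is equivalent to the first position of one of the laid-out intervals. Cutting before every initial position divides the intervals into *bricks*. Two bricks are *similar* iff their first positions are equivalent. Decompositions of this kind are classical; compare [8].

**Lemma 3.2.** *There are at most N similarity classes, and similar bricks spell the same word. Replace the bricks of each class by one symbol: a constant if the class contains the interval of that constant, and otherwise a new variable with the type of the bricks. This gives a solution μ with at most N variables, and a substitution θ with σ = μθ.*

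**Proof:** Every class contains the first brick of a laid-out interval, and there are at most N intervals.

Of two matched positions, both or neither are initial. Also, the image of each symbol of U or V, if non-null, begins at an initial position. Hence the two sides of U = V cut their common word into bricks at the same places, and corresponding bricks are similar and spell the same word.

Any two similar bricks are joined by a chain of such correspondences, so they spell the same word. The two sides of each equation give the same sequence of classes, and the replacement preserves types. ∎

We call μ the *skeleton* of σ.

**Definition 3.1.** A *window* of σ is a list of at most 2k non-overlapping, possibly null, factors of μ(Y₁), …, μ(Yₖ). Its *shape* is this list together with the type and the length |yθ| of each variable y in it, up to renaming of variables. The *length* of the shape is the total length of the list after applying θ.

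A list of ground words *fits* the shape iff it is obtained from it by substituting words of the recorded types and lengths.

**Lemma 3.3.** *The windows of all ground solutions have at most* $(q+\sharp M)^N(j+2)^{12N}$ *shapes of length j.*

**Proof:** Put j new positions 1, …, j in front of the layout. Join them, in order, to the positions of the window by at most 2k translations. By Lemma 3.1, the relation induced by ∼ on the window is generated by at most N + 2k translations of {1, …, j}. So there are at most $(j+1)^{3(N+2k)}$ such relations.

The number and the lengths of the parts of the window can be chosen in at most $(j+2)^{2k}$ ways. For each similarity class which occurs in the window, record where one of its bricks begins, and record its constant or its type. This can be done in at most $((j+1)(q+\sharp M))^N$ ways.

These data determine all initial positions of the window and their classes. Hence they determine the shape. The bound follows from k ≤ N. ∎

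**Lemma 3.4.** *Suppose that j′ of the positions of a shape lie outside its single wide variables. Then a uniformly random filling of its positions fits it with probability at most* $2^N\gamma^{j'}$.

**Proof:** Different symbols impose conditions on disjoint sets of positions. An occurrence of a constant contributes the factor q⁻¹ ≤ γ. A variable of length l with f ≥ 2 occurrences contributes at most $q^{-(f-1)l}\le\gamma^{fl}$. A single variable of length l which is not wide contributes at most $2\gamma^l$, and there are at most N of these. ∎

To combine the last two lemmas, we put

$$F(j)=\bigl(2(q+\sharp M)\bigr)^N(j+2)^{12N}.$$

**Theorem 3.5.** *Given a non-empty expressible relation R, we can compute an algebraic number λ ≥ 1 such that the number of tuples in R of total length at most n is Ω(λⁿ) and at most* $n^{O(1)}\lambda^n$. *Without regular constraints, λ = 1 or* $\lambda=q^{1/f}$ *for an integer f ≥ 1.*

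**Proof:** It suffices to treat one solvable system. Suppose that a variable of type t occurs in the value of some solution. Let fₜ be the least positive number of occurrences of one such variable in any value. Let λ be the largest of the numbers $\lambda_t^{1/f_t}$, or 1 if there is no such t.

For the lower bound, take a solution and a variable y attaining λ. Make all other variables ground. Distinct words of type t substituted for y give distinct tuples, and all such words of length at most n/fₜ − O(1) are allowed. Proposition 2.3(2) gives the bound. If there is no such t, the lower bound is trivial.

For the upper bound, use the whole value of the skeleton as a window. There are polynomially many shapes of length at most n. In one shape, a variable of type t and length l with f occurrences has at most $n^{O(1)}\lambda_t^l\le n^{O(1)}\lambda^{fl}$ possible images. There are at most N variables, and the products fl sum to at most n.

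To compute fₜ, we may make all variables but one ground. By Proposition 2.1, we first decide whether that variable can occur in the value. If it can, we test f = 1, 2, … in turn. The last assertion follows from λ₀ = q. ∎

**Example 3.1.** Let S be a finite set of patterns. If all common instances of S are ground, as in Mukouchi's example {axxa, yy}, then the intersection of their languages has polynomially bounded growth. Otherwise its growth rate is $q^{1/f}$, where f is the least positive number of occurrences of a variable in a common instance. This holds even if S has infinitely many maximal instances.

## 4. Approximation by cells and the convergence law

Up to Lemma 4.3, R is the relation defined by our fixed system.

**Definition 4.1.** A tuple ρ = (ρ₁, …, ρₖ) of patterns is *centered* iff in each ρᵢ we have designated a wide variable zᵢ which is single in ρ. We call zᵢ a *center*.

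A *cell* is a centered tuple (u₁z₁v₁, …, uₖzₖvₖ) with all uᵢ, vᵢ ground. Its *size* is ∑|uᵢvᵢ|. In set operations, it stands for its set of ground instances,

$$\prod_{i=1}^k u_i\,h^{-1}(h(z_i))\,v_i .$$

The *cells of* ρ are obtained by substituting ground words for its non-central variables. A cell is *certified* iff it is the value of a solution.

A certified cell is contained in R. If the value of a solution is centered, then all its cells are certified.

For j large enough and on words longer than 2j, a Boolean combination of cells is a disjoint union of sets ∏ uᵢh⁻¹(tᵢ)vᵢ with |uᵢ| = |vᵢ| = j. Hence Proposition 2.3(1) holds, with the same D, for every Boolean combination of cells.

Certified cells may have to be very large. The following operation replaces them by cells whose sizes we can control.

**Definition 4.2.** Let ρ be centered, and let y be a non-central single wide variable, occurring in ρᵢ. The *contraction* at y replaces the factor of ρᵢ between y and zᵢ, both included, by a new center with the type of that factor.

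A cell is *admissible* iff it is a cell of a tuple obtained from a centered value of a solution by at most N contractions.

**Example 4.1.** Let M = {1, 0} and ρ = xyxz, with center z. Contraction at y gives xz′. Now x is single, and contraction at x gives z″. This reflects the fact that in almost every long word the first letter occurs again away from the ends.

**Lemma 4.1.** *Let C be an admissible cell and ε > 0. Then there is a finite union B of certified cells such that Pₙ(C − B) ≤ ε for all large n.*

**Proof:** We use induction on the number of contractions. With none, C is certified.

Let ρ′ be obtained from ρ by one contraction, and let C be a cell of ρ′. It suffices to cover C, up to arbitrarily small probability, by finitely many cells of ρ. By symmetry, suppose that the contracted factor is yαzᵢ.

Extend the substitution θ which gives C to all non-central variables of ρ except y. Put s = h(y), t = h(zᵢ) and p = αθ. Choose a ground word ζ of type t.

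List the elements of sM as $m_1,\dots,m_l$. By Proposition 2.2, we can successively choose words ηⱼ, and put ξⱼ = ηⱼpζ, so that

$$m_j\,h(\xi_1\cdots\xi_{j-1}\eta_j)=s\qquad(1\le j\le l).$$

Let $\xi=\kappa\xi_1\cdots\xi_l$.

Take a tuple in C, and let w be the word substituted for its i-th center. Then h(w) = s h(p) t. Suppose that ξ occurs within the first J letters of w, say w = w₀ξw₁.

The element m = h(w₀κ) is in K, and h(w) ∈ mM. By Proposition 2.2, m ∈ h(w)M ⊆ sM. Thus m is some mⱼ, and we obtain

$$w=w'pw'',\qquad h(w')=s,\qquad |w'|\le J,$$

where w″ begins with ζ.

We claim that h(w″) = t. Put g = s h(p), so that g h(w″) = gt. Choose g′ with g′gt = t. Since h(w″) ∈ tM, we have h(w″) = g′g h(w″) = g′gt = t.

Hence the tuple lies in the cell of ρ given by θ and y := w′. For fixed J, there are finitely many such cells. The probability that J random letters avoid ξ tends to 0 as J grows. ∎

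**Lemma 4.2.** *It is decidable whether a given cell is certified, and whether it is admissible. For M = {1, 0}, both problems are in PSPACE.*

**Proof:** Let the cell have ground parts uᵢ, vᵢ and centers of types tᵢ. Suppose that it arises from a solution with centers z₁, …, zₖ by contractions at $y_1,\dots,y_r$, in this order. All other variables can be made ground from the start, using the substitution that gives the cell. So it is enough to look for solutions over $\Sigma\cup\{z_1,\dots,z_k,y_1,\dots,y_r\}$.

Try every r ≤ N, every choice of types in K for these variables, and every choice of component and side for each contraction. Introduce new unknowns $A_1,\dots,A_r$.

Start with Tᵢ = zᵢ. For l = 1, …, r, replace the chosen Tᵢ by $y_lA_lT_i$ or by $T_iA_ly_l$, according to the side. Then add the equations Yᵢ = uᵢZᵢvᵢ and Zᵢ = Tᵢ, where Zᵢ is a new unknown of type tᵢ. Finally require

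$$A_l\in(\Sigma\cup\{y_{l+1},\dots,y_r\})^*\qquad(1\le l\le r).$$

These constraints say exactly that the centers are single, and that each $y_l$ is single when it is contracted. Thus the cell is admissible iff one of these systems is solvable, and certified iff the one with r = 0 is. Now apply Proposition 2.1. ∎

**Lemma 4.3.** *Let* $C_J$ *be the union of the admissible cells of size at most J. Then*

$$P_n(R-C_J)\le F(kn)\gamma^n+\sum_{j>J}F(j)\gamma^j .$$

**Proof:** For each tuple in R ∩ (Σⁿ)ᵏ, choose a ground solution σ = μθ with skeleton μ.

(i) Suppose that some μ(Yᵢ) has no wide variable which is single in the value of μ. Take the whole value as a window. Its shape has length kn, and at least n positions lie outside its single wide variables. By Lemmas 3.3 and 3.4, such tuples have probability at most F(kn)γⁿ.

(ii) Otherwise choose centers, and contract as long as possible. Each contraction removes a variable of μ, so there are at most N steps. We reach a tuple (α₁z₁β₁, …, αₖzₖβₖ). The list (α₁, β₁, …, αₖ, βₖ) is a window without single wide variables. We call it the *final window*.

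The given tuple lies in the admissible cell with uᵢ = αᵢθ and vᵢ = βᵢθ. The size of this cell is the length j of the final window. So if the tuple is outside $C_J$, then j > J.

A shape specifies the lengths of the prefixes and suffixes which have to fit it. By Lemmas 3.3 and 3.4, the tuples with a final window of length j therefore have probability at most F(j)γʲ. ∎

**Theorem 4.4.** *Given an expressible relation R and a rational ε > 0, we can compute a finite union B ⊆ R of certified cells and a number n₀ such that Pₙ(R − B) ≤ ε for all n ≥ n₀.*

**Proof:** It suffices to treat one system. Since F is a known polynomial and γ < 1, we can compute J and n₁ such that the bound in Lemma 4.3 is at most ε/2 for n ≥ n₁. By Lemma 4.2, we compute $C_J$.

Enumerate the finite unions B of certified cells. For each one, compute the limits of $P_n(C_J-B)$ along the D residue classes. Stop when all of them are below ε/4. By Lemma 4.1, this happens. Finally, compute n₀ ≥ n₁ beyond which $P_n(C_J-B)\le\varepsilon/2$. ∎

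**Theorem 4.5.** *Let S be a Boolean combination of expressible relations.*

*(1) We can compute D ≥ 1 such that Pₙ(S) converges along each residue class modulo D, at a computable rate. The limits are real numbers computable from the description of S. Without regular constraints, D = 1.*

*(2) If S is expressible, it is decidable whether the limit along a given class is 0.*

**Proof:** (1) Use the same h for all the relations. Replace each of them by the approximation of Theorem 4.4. For any ε, this gives a Boolean combination S′ of cells with |Pₙ(S) − Pₙ(S′)| ≤ ε beyond a computable index. Along each class, Pₙ(S′) has a computable limit and rate, and D does not depend on ε. The assertion follows.

(2) By Theorem 4.4, the limit is positive iff some certified cell has a positive limit along the class. For a cell, this depends only on the types h(zᵢ) and on the lengths of uᵢ and vᵢ modulo D.

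For each choice of these data which gives a positive limit, add the equations Yᵢ = UᵢzᵢVᵢ. Constrain the new unknowns Uᵢ, Vᵢ to be ground and to have the chosen lengths modulo D. Then apply Proposition 2.1. ∎

The next example shows that one alternation of quantifiers destroys the law.

**Example 4.2.** Let S be the set of words whose longest run of a's has length congruent to one of 0, …, 8 modulo 18. A word w is in S iff, for some r ≤ 8 and some y with ya = ay, the word $y^{18}a^r$ is a factor of w and $y^{18}a^{r+1}$ is not. This is an ∃∀ formula.

Let n = qᵐ + O(1). A run of length m + 3 occurs with probability at most 1/8 + o(1). The number of occurrences of $ba^{m-6}$ has mean at least 16 for large m. Its variance is at most its mean, since occurrences cannot overlap. By Chebyshev's inequality, this word is absent with probability at most 1/16.

So for large m, the longest run has length between m − 6 and m + 2 with probability at least 3/4. Thus Pₙ(S) ≥ 3/4 if m ≡ 6, and Pₙ(S) ≤ 1/4 if m ≡ 15 (mod 18). Hence Pₙ(S) converges along no residue class.

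Theorem 4.4 also carries results on regular languages over to expressible ones. The following corollary was shown for regular languages in [18].

**Corollary 4.6.** *If an expressible language L contains only primitive words, then Pₙ(L) → 0.*

**Proof:** Otherwise L contains a cell uh⁻¹(t)v with t ∈ K. By Proposition 2.2, right multiplication by h(vu)t maps the finite set Mt onto itself. Let m be the order of this permutation, and let w have type t. Then the proper power $(uwv)^{m+1}=u\,w(vuw)^m\,v$ lies in the cell. ∎

## 5. The degree of containment

Let τ have the variables x₁, …, xₖ. Replace them by Y₁, …, Yₖ, and replace the variables of π by other unknowns. The *system of τ and π* is the resulting equation τ = π, with M = {1, 0} and every unknown of type 0. It has size N = |τ| + |π|, and its relation R satisfies Pₙ(R) = dₙ(τ, π).

**Theorem 5.1.** *(1) The sequence eⱼ(τ, π) is non-decreasing, and eⱼ(τ, π) ≤ dₙ(τ, π) for n > 2j. Both sequences converge, at computable rates, to the same number d(τ, π).*

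*(2) For fixed Σ, d(τ, π) can be approximated within* $2^{-l}$ *in space polynomial in |τ| + |π| + l.*

*(3) Whether d(τ, π) = 0 is decidable in PSPACE. If d(τ, π) = 0, then* $d_n(\tau,\pi)\le F(kn)q^{-n/2}$.

**Proof:** (1) A cell is certified iff τ{x₁ := u₁x₁v₁, …, xₖ := uₖxₖvₖ} ≤ π. This property is preserved when we lengthen uᵢ or vᵢ towards the center.

Let Bⱼ be the union of the certified cells with all |uᵢ| = |vᵢ| = j. Then eⱼ = Pₙ(Bⱼ) for n > 2j, which gives the first two assertions. On long words, any finite union of certified cells is contained in Bⱼ once j bounds their sizes. Now apply Theorem 4.4.

(2) By Lemmas 4.1 and 4.3,

$$0\le d(\tau,\pi)-\lim_{n\to\infty}P_n(C_J)\le\sum_{j>J}F(j)q^{-j/2}.$$

The right side is at most $2^{-l}$ for some J polynomial in N + l. The limit of $P_n(C_J)$ is the fraction of the $q^{2kJ}$ choices of prefixes and suffixes of length J which extend the ground parts of an admissible cell of size at most J. By Lemma 4.2, these choices can be counted in polynomial space.

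(3) Here every cell has a positive limit. So d(τ, π) > 0 iff there is a certified cell. This is one instance of Proposition 2.1, as in Theorem 4.5(2). If there is none, then no value of a solution can be centered, and only case (i) of Lemma 4.3 occurs. ∎

Mukouchi [14, Theorem 4.3] showed that one unused letter for each variable of τ reduces containment in a union to syntactic containment in one member. For almost-sure containment, we use one unused letter for each end of each variable.

**Theorem 5.2.** *Let τ have k ≥ 1 variables, and suppose that*

$$\sharp\Sigma\ge 2k+\max\bigl(2,\ \sharp(\mathrm{alph}(\tau)\cup\mathrm{alph}(\pi_1)\cup\dots\cup\mathrm{alph}(\pi_m))\bigr).$$

*Then the following statements are equivalent, and decidable in PSPACE.*

*(1) The fraction of tuples in (Σⁿ)ᵏ which take τ into L(π₁) ∪ ⋯ ∪ L(πₘ) tends to 1.*

*(2) d(τ, πᵢ) = 1 for some i.*

*(3) For some i, the cell of size 0 is admissible for the system of τ and πᵢ.*

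**Proof:** By Lemma 4.1, (3) implies (2), and clearly (2) implies (1). Lemma 4.2 decides (3). It remains to show that (1) fails if (3) fails.

Choose letters $c_1,\dots,c_{2k}$ which occur in none of the patterns. Let Σ′ consist of the other letters, so that ♯Σ′ ≥ 2. Let G be the set of tuples in which each wᵢ has a prefix in $c_i(\Sigma')^J$ and a suffix in $(\Sigma')^Jc_{k+i}$. For large n, Pₙ(G) is a positive constant δ.

Consider a tuple of G which satisfies one of the m systems. Case (i) of Lemma 4.3 has probability tending to 0, so consider case (ii). Since (3) fails, the final window has length j ≥ 1. Hence it contains one of the 2k end letters c.

This letter is not a constant of the system, so it lies in a variable of the skeleton. That variable occurs at least twice in the window. But every other occurrence of c in the tuple is more than J places from both ends of its word. Therefore j > J.

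Conditional on G, the letters of the tuple are independent. Apart from the 2k fixed letters, each takes any given value with probability at most 1/2. To fit a shape of length j without single variables, at least j/2 positions must carry a prescribed constant or a copy of an earlier letter. This has conditional probability at most $2^{2k-j/2}$.

By Lemma 3.3, the sum of these bounds over all j > J, all shapes and all m systems is below 1/2 for large J. The fraction in (1) is then at most 1 − δ/2 + o(1). ∎

## 6. Almost-sure containment for one-variable patterns

Without the assumption on unused letters, the conclusion changes.

**Theorem 6.1.** *Let ♯Σ ≥ 2. From a deterministic two-counter machine, started with empty counters, we can compute a pattern τ with one variable x and a pattern π with the following properties.*

*(1) If the machine does not halt, then* $L_E(\tau)\subseteq L(\pi)$.

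*(2) If it halts, then there is δ > 0 such that, for all large n, at least a fraction δ of the words w ∈ Σⁿ satisfy* $\tau\{x:=w\}\notin L_E(\pi)$.

As in [7, 10], π will describe words which fail to code a computation. The difficulty is that a random word contains every local error somewhere. We therefore code the computation by nested square prefixes, which a random continuation is unlikely to extend.

We begin with the usual arithmetic coding [13]. Give the states distinct primes p ≥ 7, and let Q be 6 times their product. A configuration with state p and counters c, c′ is represented by any number $2^c3^{c'}5^ep$. Its residue modulo Q determines the state and both zero tests.

Let G be the set of residues r, with 0 ≤ r < Q, which are divisible by exactly one state prime, that of a non-halting state. For r ∈ G, one step multiplies the number by a rational $g_r$ whose denominator divides both Q and r. Using extra factors 5, we arrange that every $g_r\ge2$, and that the initial number t₀ is at least Q.

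Put $t_{i+1}=g_rt_i$ as long as r = tᵢ mod Q is in G. This sequence is finite iff the machine halts, and tᵢ₊₁ ≥ tᵢ + Q. Define

$$W_0=ba^{t_0}b,\qquad W_{i+1}=W_iW_i\,ba^{t_{i+1}}b .$$

We call the factors $ba^tb$ with t ≥ 1 *blocks*. The last block of Wᵢ is longer than all its other blocks. For r ∈ G, define the patterns

$$A_r=y\,b\,z^Qa^r\,b,\qquad B_r=A_rA_r\,b\,z^{g_rQ}a^{g_rr}\,b .$$

**Definition 6.1.** A word *departs* from another iff they differ at a position present in both. A word is *faulty* iff it departs from W₀W₀, or if, for some r ∈ G and some values y, z ∈ Σ\*, it begins with $A_rA_r$ and departs from $B_rB_r$.

**Lemma 6.2.** *If the machine does not halt, then wbbb is faulty for every w ∈ Σ\*.*

**Proof:** The words WᵢWᵢ are arbitrarily long prefixes of one infinite word which avoids bbb. Let i be least such that wbbb departs from WᵢWᵢ. If i = 0, we are done.

Otherwise wbbb begins with Wᵢ₋₁Wᵢ₋₁, since it neither departs from this word nor is a prefix of it. Write tᵢ₋₁ = Qs + r with r ∈ G. Take z = aˢ, and let y be Wᵢ₋₁ without its last block. Then $A_r=W_{i-1}$ and $B_r=W_i$. ∎

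**Lemma 6.3.** *Suppose that the sequence ends with tₘ, and put u = WₘWₘbb. If w begins with u and has no prefix SS with |S| ≥ |u| − 1, then w is not faulty.*

**Proof:** The word w begins with WᵢWᵢ for every i ≤ m. Suppose that w begins with SS, where S is the value of $A_r$ for some r ∈ G and some y, z.

Since S contains two b's, |S| ≥ |W₀|. Let i ≤ m be largest with |Wᵢ| ≤ |S|. Then Wᵢ occurs in w immediately after the first |S| letters. We first show that S = Wᵢ.

(i) Let i < m. Since |S| < |Wᵢ₊₁|, this occurrence lies in the prefix $W_iW_i\,ba^{t_{i+1}}b\,W_i$. There the block $ba^{t_i}b$ occurs only at the ends of the three displayed copies of Wᵢ. So the occurrence is the second copy, and S = Wᵢ.

(ii) Let i = m. By assumption, |S| ≤ |u| − 2. The word u ends with bbb, whereas Wₘ begins with ba, ends with ab and avoids bbb. So the occurrence lies within WₘWₘ, and again S = Wₘ.

Next suppose that z contains b. Then z ends with $ba^{t_i-r}$. Since Q ≥ 2, the factor zz gives a block of Wᵢ, other than the last, with at least tᵢ − r > 0 letters a. For i = 0 there is no other block, and for i > 0 we have tᵢ − r > tᵢ₋₁. This is a contradiction.

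Hence z ∈ a\* and tᵢ = Q|z| + r. Since r ∈ G, we have i < m, and the value of $B_r$ is Wᵢ₊₁. Thus w does not depart from $B_rB_r$. ∎

**Lemma 6.4.** *We can compute a pattern τ with one variable x and a pattern π such that, for every w ∈ Σ\*:*

*(1) if wbbb is faulty, then τ{x := w} ∈ L(π);*

*(2) if* $\tau\{x:=w\}\in L_E(\pi)$, *then wbbba is faulty.*

**Proof:** We first describe faultiness by finitely many patterns, according to where the first departure occurs. Consider each factorization $B_rB_r=\beta s\beta'$, where s is a symbol and β begins with $A_rA_r$.

- If s is a constant, take the patterns βc for all letters c ≠ s.
- If s is a variable, take the patterns (β{s := s′c′s″}) s′c for all letters c ≠ c′, where s′ and s″ are new variables.

Also take the words βc such that βc′ is a prefix of W₀W₀ and c ≠ c′. Close this collection under erasing variables, and call the resulting patterns $\varphi_1,\dots,\varphi_l$.

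Every faulty word has a prefix in some L(φᵢ), and every word with a prefix in some $L_E(\varphi_i)$ is faulty. Rename the variables of the φᵢ apart, and choose fᵢ ∈ L(φᵢ).

We use the standard pairing ⟨u, v⟩ = uavubv (see [8]). It is injective, because its two halves differ at exactly one position, which determines |u|. It also commutes with substitutions. By iteration, we get such a coding for tuples of any fixed length.

Let Rᵢ be the code of the l-tuple whose i-th entry is afᵢ and whose other entries are a. Put

$$H=|\langle af_1a,\dots,af_la\rangle|+1,\qquad \Delta=ba^Hb,\qquad T=a\Delta R_1\Delta\cdots\Delta R_l\Delta a .$$

With new variables sᵢ, sᵢ′, rᵢ, p, p′, consider the conditions

$$\begin{aligned}
af_i\,x\,bbba&=s_i\varphi_ir_i&&(1\le i\le l),\\
af_ia&=s_is_i'&&(1\le i\le l),\\
T&=p\,\Delta\langle s_1,\dots,s_l\rangle\Delta\,p'.
\end{aligned}$$

Let τ be the code of the left sides and π the code of the right sides. A substitution takes π to τ{x := w} iff it satisfies all the conditions with x = w.

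(1) Let wbbb have a prefix in L(φᵢ). Take sᵢ = afᵢ, and match φᵢ to that prefix. For j ≠ i, take sⱼ = a, and match φⱼ to fⱼ. Then $\langle s_1,\dots,s_l\rangle=R_i$, and all remaining variables receive non-null words.

(2) By the second group of conditions, the value of $\langle s_1,\dots,s_l\rangle$ is shorter than H. Every Rᵢ is shorter than H too, so Δ occurs in T only where displayed. Hence the last condition matches two consecutive copies of Δ, and the value is some Rᵢ. Thus sᵢ = afᵢ. By the first group, wbbba has a prefix in $L_E(\varphi_i)$. ∎

**Proof of Theorem 6.1:** Take τ and π from Lemma 6.4. Assertion (1) follows from Lemma 6.2.

For (2), let u be as in Lemma 6.3. Let w be uniformly random among the words of length n which begin with u. Suppose that wbbba has a prefix SS with |S| = s ≥ |u| − 1. Then at least s − 5 of the random letters lie in the second S, and each is determined by an earlier letter. So this has probability at most $2^{5-s}$.

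Since |u| > 2Q ≥ 84, the sum of these probabilities over s is less than 1/2. By Lemmas 6.3 and 6.4, we may take $\delta=q^{-|u|}/2$. ∎

**Corollary 6.5.** *For every fixed Σ with ♯Σ ≥ 2, the problem whether d(τ, π) = 1 is Π₁-complete, even for one-variable patterns τ. It remains undecidable under the promise that either L(τ) ⊆ L(π) or d(τ, π) < 1.*

**Proof:** By Theorem 5.1, d(τ, π) is computable, so d(τ, π) < 1 is semi-decidable. Theorem 6.1 reduces non-halting to the problem and respects the promise. ∎

## 7. Conclusion

We have shown that, on long random words, an existential property of concatenation is determined up to arbitrarily small error by bounded prefixes, bounded suffixes and finite-state information. For patterns, this means that splitting on prefixes and suffixes is asymptotically complete. It has a computable stopping rule for every positive error, although no algorithm decides whether the limit is exactly 1.

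Two questions remain. We do not know whether fewer than 2k unused letters suffice for the decidability in Theorem 5.2. We also do not know which computable real numbers occur as limits.
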